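# THE BOX CONSTRAINT AND GLOBAL CONVERGENCE OF THE KNIGHT–RUIZ BALANCING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Knight–Ruiz algorithm balances a nonnegative matrix by an inexact Newton method with no line search. Its only safeguard is a box $[\delta,\Delta]$ on the factors by which the scaling may change in one step. We show that if both bounds are enforced and $\Delta-\delta\le 1/3$, then the algorithm converges for every matrix with total support and every positive starting vector. The conjugate gradient inner iteration may be stopped after any positive number of steps. The reason is that no step increases a certain relative entropy, although the residual can increase in any box. For exact Newton steps this monotonicity holds when $\Delta-\delta\le1$, and the constant 1 is sharp. Some restriction on the box is necessary: with the default box $[0.1,3]$ there is an open set of positive matrices, of very large order, on which the published code never terminates in exact arithmetic.

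**Key words.** Matrix balancing, Knight–Ruiz algorithm, inexact Newton method, conjugate gradient iteration, global convergence.

**AMS subject classifications.** 15B51, 65F10, 65F35, 65H10.

## 1. Introduction.

A square nonnegative matrix can be diagonally scaled to doubly stochastic form precisely when it has total support [11]. A popular way to compute the scaling is the algorithm BNEWT of Knight and Ruiz [9], which is used, for example, to normalise Hi-C contact matrices in genomics [10]. For symmetric $A$ it applies Newton's method to the equations $x_i(Ax)_i=1$. Each linear system is solved approximately by conjugate gradients, and $x$ is multiplied componentwise by the resulting vector $y$. There is no line search and no step is ever rejected. To keep $x$ positive, the inner iteration is halted when it reaches the boundary of a box $\delta\le y_i\le\Delta$. The default values $\delta=0.1$ and $\Delta=3$ were chosen from experience.

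In this paper we ask whether the box can do the work of a line search. Is there a single box with which the algorithm balances every matrix that can be balanced, and is the default box one of them? The usual trust region argument is of no help, because however small the box is, a step can increase both the residual and the standard convex potential (§2).

First we look at exact Newton steps (§3). We show that they cannot increase $\prod_i (Ax)_i/x_i$ if $y>0$ and $\max y_i-\min y_i\le1$, and that 1 is the best constant. Next we show that truncated conjugate gradient steps have the same property when $\Delta-\delta\le1/3$ (§4). This gives global convergence under total support with, say, $\delta=5/6$ and $\Delta=7/6$ (§5). It also gives a safeguard for wider boxes that needs no extra matrix-vector products. Finally we prove that the code printed in [9], with all its default arguments, runs forever on an open set of positive symmetric matrices (§6). That construction is asymptotic and its matrices are very large. All our results assume exact arithmetic.

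We know of no earlier global convergence theorem for the algorithm, and of no proof that it can fail on a matrix with total support. The closest work is that of Wijesinghe and Chen [13], who remark that its global convergence is unclear. They add a step length selection based on a convex function, and show that under total support unit steps are taken near the solution. Brauer et al. [2] report that Newton's method in the same variables did not converge in their optimal transport experiments.

A different kind of box constrained Newton method is analysed by Cohen et al. [4] and Allen-Zhu et al. [1]. These methods work with $\log x$ and approximately minimise a quadratic model over the whole box. Their complexity bounds are much stronger than the one we obtain, but BNEWT does neither of these things and their analysis does not apply to it. Stopping conjugate gradients at a boundary is familiar from trust region methods [12], where it is combined with an acceptance test. The product $\prod_i(Ax)_i/x_i$ is classical [6, 8], as is the use of relative entropy to analyse the Sinkhorn–Knopp iteration [3]. What is new here is their monotonicity under Newton and conjugate gradient steps.

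## 2. The Newton step.

Let $e$ be a vector of ones, let $\mathcal D(x)=\operatorname{diag}(x)$, and let $\circ$ denote the componentwise product. Functions of vectors act componentwise. A nonnegative matrix has *support* if it has a positive diagonal $a_{1\pi(1)},\dots,a_{n\pi(n)}$ for some permutation $\pi$. It has *total support* if, in addition, every positive entry lies on such a diagonal.

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric and nonnegative and has support. As in [9], a nonsymmetric matrix $C$ is handled by taking $A=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}$, which inherits support and total support from $C$.

Given $x>0$, put
$$B=\mathcal D(x)A\mathcal D(x),\qquad v=Be,\qquad P=\mathcal D(v)^{-1}B=\mathcal D(Ax)^{-1}A\mathcal D(x),\qquad b=v^{-1}-e.$$
We use the inner product $\langle z,w\rangle=\sum_iv_iz_iw_i$ and its norm $\|\cdot\|$. The matrix $P$ is row stochastic and self-adjoint, so
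$$T=I+P,\qquad K=I-P$$
have their spectra in $[0,2]$. We write
$$|z|_T^2=\langle z,Tz\rangle=\tfrac12\sum_{i,j}B_{ij}(z_i+z_j)^2. \tag{2.1}$$

With $y=e+d$, the Newton system [9, (5.1)] is
$$Td=b,\qquad\text{or equivalently}\qquad \sum_jB_{ij}(y_i+y_j-1)=1\quad(1\le i\le n). \tag{2.2}$$
By (2.1), $\ker T$ consists of the vectors with $z_i=-z_j$ whenever $a_{ij}>0$, so it does not depend on $x$. For such a vector $\langle e,z\rangle=0$, and summing along a positive diagonal gives $e^Tz=0$. Hence $\langle b,z\rangle=0$ and (2.2) is consistent, as shown in [9, Theorem 3.5].

The preconditioned inner iteration of BNEWT is the conjugate gradient method for $Td=b$ in our inner product. We assume $b\neq0$, since otherwise $A$ has been balanced. Denote the iterates by $d^{(0)}=0$ and $d^{(j+1)}=d^{(j)}+\alpha_jp^{(j)}$, and the residuals by $r^{(j)}=b-Td^{(j)}$. Note that $p^{(0)}=b$ and $\alpha_0=\|b\|^2/|b|_T^2\ge1/2$.

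Let $0<\delta<1<\Delta$. A *step with box* $[\delta,\Delta]$ is a vector $d$ found by following the polygonal path $d^{(0)},d^{(1)},\dots$ until one of two things happens:

- $y=e+d$ first reaches the boundary of $[\delta,\Delta]^n$; or
- we choose to stop at a vertex $d^{(j)}$ with $j\ge1$.

The next outer iterate is $x^+=x\circ y$. This is the method described in [9, §5], with an arbitrary inner stopping rule. The listing in the appendix of [9] differs in one detail: if a single inner step violates both bounds, it enforces only the lower one. For §§4–5 to apply to that listing, the shorter of the two step lengths must be used. The result of §6 holds for both versions.

Writing $\bar y=Py$ and $r=b-Td$, the new row sums are
$$v^+=v\circ y\circ\bar y=e+v\circ(d\circ Pd-r). \tag{2.3}$$

The obvious merit functions are the residual $\|e-v\|_2$ and the potential $\phi(x)=\frac12x^TAx-\sum_i\log x_i$, which is convex in $\log x$. Neither is monotone for any box. To see this, take $0<t<\min\{\frac12,1-\delta,\Delta-1\}$, $x=e$ and
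$$A=\begin{bmatrix}(1+2t)\epsilon&1-\epsilon\\1-\epsilon&(1-2t)\epsilon\end{bmatrix}.$$
As $\epsilon\to0$ we have $b\sim2t\epsilon(-1,1)^T$ and $\alpha_0\sim1/(2\epsilon)$. Both $d^{(1)}$ and the solution of (2.2) tend to $(-t,t)^T$. The row sums therefore move from $1+O(\epsilon)$ to $1-t^2+o(1)$, and the change in $\phi$ tends to $-t^2-\log(1-t^2)>0$.

We work instead with
$$\Psi(x)=\sum_i\log\frac{(Ax)_i}{x_i}.$$
Let $\mathcal W$ be the set of doubly stochastic matrices that vanish wherever $A$ does. It is compact, convex and nonempty, so the strictly convex function $H(W)=\sum W_{ij}\log(W_{ij}/a_{ij})$ has a unique minimiser $P_*$ on it. For $W\in\mathcal W$,
$$0\le\operatorname{KL}(W\|P):=\sum_{i,j}W_{ij}\log\frac{W_{ij}}{P_{ij}}=H(W)+\Psi(x). \tag{2.4}$$
Thus $\Psi$ differs from $\operatorname{KL}(P_*\|P)$ by a constant. If $A$ has total support, its doubly stochastic scaling $D_1AD_2$ equals $P$ for $x=D_2e$, and (2.4) shows that this scaling is $P_*$.

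Finally, since $Ax^+=(Ax)\circ\bar y$,
$$\Psi(x^+)-\Psi(x)=\langle e+b,\ell\rangle,\qquad\text{where }\ell=\log\bar y-\log y. \tag{2.5}$$

## 3. Exact Newton steps.

We begin with the case in which (2.2) is solved exactly and the solution is then, perhaps, shortened.

**THEOREM 3.1.** *Suppose that $Td=tb$ with $0<t\le1$, and that $y=e+d>0$. If $\max y_i-\min y_i\le1$ then $\Psi(x\circ y)\le\Psi(x)$. The constant 1 cannot be increased, even for $t=1$ and positive $4\times4$ matrices.*

The proof rests on a lemma that we will use again in §4. It involves the variance
$$V=\sum_{i,j}B_{ij}(y_j-\bar y_i)^2=\|y\|^2-\|Py\|^2=\langle Td,Kd\rangle, \tag{3.1}$$
where the last equality holds because $Ke=0$.

**LEMMA 3.2.** *Let $y=e+d$ be any vector with entries in $[\delta,\Delta]\subset(0,\infty)$. Then*
$$\langle e,\ell\rangle\ge0\qquad\text{and}\qquad\langle e+Td,\ell\rangle\le-\frac V2\min_{\delta\le q\le\Delta}\frac{q+1-\Delta}{q^2}.$$

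*Proof.* By Jensen's inequality, $\langle e,\log Py\rangle\ge\langle e,P\log y\rangle=\langle e,\log y\rangle$. This is the first claim.

For the second, let
$$G(p,q)=(p+q-1)\log(q/p),\qquad\text{so that}\qquad G_{qq}(p,q)=\frac{q+1-p}{q^2}.$$
Since $e+Td=y+\bar y-e$, we have $\langle e+Td,\ell\rangle=\sum_iv_iG(y_i,\bar y_i)$. If $g$ denotes the minimum in the statement, Taylor's theorem gives
$$G(y_i,y_j)\ge G(y_i,\bar y_i)+G_q(y_i,\bar y_i)(y_j-\bar y_i)+\tfrac g2(y_j-\bar y_i)^2.$$
Multiply by $B_{ij}$ and sum over $i$ and $j$. The left side sums to zero because $B$ is symmetric and $G$ is antisymmetric. The linear term sums to zero by the definition of $\bar y$. □

*Proof of Theorem 3.1.* We have $e+b=t^{-1}(e+Td)-(t^{-1}-1)e$. Apply (2.5) and Lemma 3.2 with $\delta=\min y_i$ and $\Delta=\max y_i$. The minimum in the lemma is nonnegative, so $\Psi$ does not increase.

For sharpness, take $y=(2+2\epsilon,\,2+2\epsilon,\,1+\epsilon,\,1-\epsilon)^T$ with $0<\epsilon<1/2$, so that $\max y_i-\min y_i=1+3\epsilon$. Let $W_{ij}=1/2$ when exactly one of $i,j$ lies in $\{1,2\}$, and $W_{ij}=0$ otherwise. Put $a_{ij}=W_{ij}/(y_i+y_j-1)$ and $x=e$. Then $y$ solves (2.2).

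For $i=1,2$ the function $G(y_i,\cdot)$ is strictly concave on $[1-\epsilon,1+\epsilon]$. For $i=3,4$ we have $y_j=\bar y_i$ whenever $a_{ij}>0$. Hence
$$\Psi(x^+)-\Psi(x)=\sum_iv_iG(y_i,\bar y_i)>\sum_{i,j}B_{ij}G(y_i,y_j)=0.$$
The strict inequality survives if $W$ is moved slightly towards $ee^T/4$, and this makes $A$ positive. □

Positivity of the iterates is not enough by itself to make Newton's method converge. Let $A=ee^T-I$ with $n=3$, and let $x_i=\lambda\sin^2(2^i\pi/7)$. The numbers $y_i=4\cos^2(2^i\pi/7)$ sum to 5, so $x_ix_j(y_i+y_j-1)=4x_1x_2x_3/\lambda$ for all $i\ne j$. If $\lambda>0$ is chosen to make this equal to $1/2$, then $y$ solves (2.2). But $x\circ y$ is a cyclic shift of $x$, so we have a positive orbit of period three.

## 4. Conjugate gradient steps.

When the inner iteration is truncated, (2.5) contains the extra term $\langle r,\ell\rangle$. We cannot assume that $r$ is small, because the box may halt the iteration at any time. Nevertheless we have the following result, in which
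$$Q=\langle b,Kd\rangle.$$

**THEOREM 4.1.** *Suppose that $0<\delta<1<\Delta$ and $\Delta-\delta\le1/3$. Then every step with box $[\delta,\Delta]$ has $Q\ge0$ and*
$$\Psi(x^+)\le\Psi(x)-cQ,\qquad\text{where }c=\frac1{2\Delta^2}+\frac1\Delta-\frac1\delta>0. \tag{4.1}$$

The proof is given at the end of the section, after we have described $r$. Write
$$d=\sum_{j=0}^lt_jp^{(j)},\qquad t_j=\alpha_j\ \ (j<l),\qquad 0<t_l\le\alpha_l,$$
and let $\tau=t_0$ be the length of the first inner step.

**LEMMA 4.2.** *Let $d$ be a step with any box, and let $\sigma=\langle b,d\rangle$.*

*(a) We have $\sigma\ge|d|_T^2$, $\ \sigma\ge\tau\|b\|^2$, $\ Q\ge\tau\langle b,Kb\rangle$ and $Q\ge V$.*

*(b) If $\tau\ge1/2$, then $|d-b/2|_T^2\le Q/2$, and there are a scalar $\vartheta>0$ and a vector $\zeta$ such that*
$$r=\vartheta Kd-T\zeta,\qquad|\zeta|_T^2\le Q/2. \tag{4.2}$$

*Proof.* Let $\varrho_j=\|r^{(j)}\|^2$. We use the standard facts [7] that the residuals are orthogonal, the directions are $T$-orthogonal, and
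$$|p^{(j)}|_T^2=\varrho_j/\alpha_j,\qquad p^{(j)}=\varrho_j\sum_{i\le j}r^{(i)}/\varrho_i. \tag{4.3}$$
These give $\sigma=\sum_jt_j\varrho_j$, so $\sigma':=\sigma-\tau\|b\|^2\ge0$. Because $t_j\le\alpha_j$, they also give
$$|d|_T^2\le\sigma,\qquad|d-\tau b|_T^2\le\sigma',\qquad|d-d^{(j)}|_T^2\le\sigma'\quad(1\le j\le l). \tag{4.4}$$
Since $K=2I-T$ and $\langle b,Td\rangle=\tau|b|_T^2$,
$$Q=2\sigma-\tau|b|_T^2=\tau\langle b,Kb\rangle+2\sigma'. \tag{4.5}$$

To finish (a) we must show that $Q\ge V$. If $l\ge1$, then $r$ is a combination of $r^{(l)}$ and $r^{(l+1)}$, so it is orthogonal to $b$. Hence
$$Q-V=\langle r,Kd\rangle=2\langle r,d\rangle-\langle r,b-r\rangle=2(\sigma-|d|_T^2)+\|r\|^2\ge0.$$
If $l=0$, the Cauchy–Schwarz inequality gives
$$V=\tau^2\big(2|b|_T^2-\|Tb\|^2\big)\le\tau^2\Big(2|b|_T^2-\frac{|b|_T^4}{\|b\|^2}\Big)=\frac{\tau^2}{\alpha_0}\langle b,Kb\rangle\le Q.$$

Now suppose that $\tau\ge1/2$. Since $(\alpha_0-\frac12)|b|_T^2=\frac12\langle b,Kb\rangle$,
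$$|d-b/2|_T^2=(\tau-\tfrac12)^2|b|_T^2+|d-\tau b|_T^2\le\tfrac\tau2\langle b,Kb\rangle+\sigma'=Q/2.$$

By (4.3), $d=\sum_{j\le l}u_jr^{(j)}$ with every $u_j>0$ and $u_0=\sigma/\|b\|^2$. Put $U=\sum_ju_j$ and $\lambda_j=u_j/U$. Then $d/U=b-T\sum_j\lambda_jd^{(j)}$, and so
$$r=\frac dU-T\sum_{j=0}^l\lambda_j(d-d^{(j)}).$$
Substitute $d=(Kd+Td)/2$ in the first term. This gives $r=\vartheta Kd-T\zeta$, where $\vartheta=1/(2U)=\lambda_0\|b\|^2/(2\sigma)$ and
$$\zeta=\lambda_0\frac\chi\sigma\,d+\sum_{j=1}^l\lambda_j(d-d^{(j)}),\qquad\chi=\sigma-\tfrac12\|b\|^2.$$
We have $0\le\chi\le\sigma$ because $\tau\ge1/2$. We have $\chi\le Q/2$ by (4.5), because $\tau|b|_T^2\le\|b\|^2$. Hence $|(\chi/\sigma)d|_T^2\le\chi^2/\sigma\le Q/2$. Also $|d-d^{(j)}|_T^2\le\sigma'\le Q/2$ for $j\geq1$. As $\zeta$ is a convex combination of these vectors, (4.2) follows. □

In (4.2) the first term has the right sign against every increasing function of $y$, in the sense used below. The second term is bounded with no reference to the dimension, the conditioning of $T$ or the number of inner steps.

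*Proof of Theorem 4.1.* First,
$$2\delta\Delta^2c=\Delta-(\Delta-\delta)(1+2\Delta)\ge(\Delta-1)/3>0.$$
The function $(q+1-\Delta)/q^2$ decreases for $q\ge2(\Delta-1)$, and $\delta>2/3>2(\Delta-1)$. So Lemma 3.2 gives
$$\langle e+Td,\ell\rangle\le-V/(2\Delta^2). \tag{4.6}$$

Let $F(q)=\log q-q/\Delta$ and $M=1/\delta-1/\Delta$, so that $0\le F'\le M$ on $[\delta,\Delta]$. Put $w=F(y)-F(\bar y)$. Since $Kd=y-\bar y$ and $F$ is increasing,
$$\ell=-Kd/\Delta-w,\qquad\langle Kd,w\rangle\ge0. \tag{4.7}$$
Moreover $w_i+w_j=[F(y_i)-F(\bar y_j)]+[F(y_j)-F(\bar y_i)]$. By (2.1) and (3.1),
$$|w|_T^2\le M^2\sum_{i,j}B_{ij}\big[(y_i-\bar y_j)^2+(y_j-\bar y_i)^2\big]=2M^2V. \tag{4.8}$$

Suppose that $\tau\ge1/2$. From (4.2), (4.7) and (4.8),
$$\langle r,\ell\rangle=-\frac{Q-V}\Delta-\vartheta\langle Kd,w\rangle+\langle T\zeta,w\rangle\le-\frac{Q-V}\Delta+M\sqrt{QV}.$$
Add (4.6) and use $0\le V\le Q$ and $1/\Delta\ge1/(2\Delta^2)$. The result is
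$$\Psi(x^+)-\Psi(x)\le-\frac Q{2\Delta^2}+MQ=-cQ.$$

If $\tau<1/2$ then $\tau<\alpha_0$, so $d=\tau b$ and $b=(Td+Kd)/(2\tau)$. Thus $Q=(V+\|Kd\|^2)/(2\tau)$ and
$$e+b=\frac1{2\tau}(e+Td)+\frac1{2\tau}Kd-\Big(\frac1{2\tau}-1\Big)e.$$
By (4.6), (4.7) and $\langle e,\ell\rangle\ge0$,
$$\Psi(x^+)-\Psi(x)\le-\frac1{2\tau}\Big(\frac V{2\Delta^2}+\frac{\|Kd\|^2}\Delta\Big)\le-\frac Q{2\Delta^2}\le-cQ.\qquad□$$

## 5. Global convergence.

We now attach a subscript $k$ to quantities at the $k$th outer iterate, and put $L=\|\log v_0\|_\infty$. If $A$ is balanced after finitely many steps, we continue the sequence as a constant.

**THEOREM 5.1.** *Suppose that $A$ is symmetric and nonnegative with support, that $0<\delta<1<\Delta$, and that $\Delta-\delta\le1/3$. Let $x_k$ be generated from any $x_0>0$ by steps with box $[\delta,\Delta]$.*

*(a) $P_k\to P_*$, and there is a constant $C$, depending only on the box, such that*
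$$\sum_{k\ge C(1+L)}\|P_k^Te-e\|_1^2\le Cn\operatorname{KL}(P_*\|P_0). \tag{5.1}$$

*(b) If $A$ has total support, then $\mathcal D(x_k)A\mathcal D(x_k)\to P_*$ and the box is active in only finitely many steps. In particular, the algorithm terminates for every positive tolerance.*

By (5.1), some $P_k$ with $k=O\big(1+L+\operatorname{KL}(P_*\|P_0)/(n\varepsilon^2)\big)$ has mean column sum error at most $\varepsilon$. Apart from the term in $L$, this has the form of the usual entropy bound for Sinkhorn–Knopp [3]. By (b), under total support the final phase is the unconstrained inexact Newton iteration, so narrowing the box does not interfere with it.

Since $\Psi$ is unchanged when $x$ is multiplied by a scalar, we need separate control of the row sums.

**LEMMA 5.2.** *For any box there are positive constants $\nu_0$, $\tau_0\le1/2$ and $C_0$, depending only on the box, such that for $k\ge C_0(1+L)$,*
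$$v_k\ge\nu_0e,\qquad\tau\ge\tau_0\ \text{ in step }k,\qquad e^Tv_k\le C_0n.$$

*Proof.* Let $\underline v$ be the least entry of $v$. The entries of $b$ lie in $(-1,1/\underline v-1]$ and $\alpha_0\ge1/2$, so
$$\tau\ge\min\{\tfrac12,\,1-\delta,\,(\Delta-1)\underline v\}. \tag{5.2}$$
Choose $\nu\in(0,1)$ with $(\Delta-1)\nu/(1-\nu)<\min\{\frac12,1-\delta,1-\Delta^{-1/2}\}$.

If $\underline v\le\nu$, the upper bound halts the first inner step at $\tau=(\Delta-1)\underline v/(1-\underline v)$. Then $v_iy_i=\tau+(1-\tau)v_i\ge\Delta\underline v$ and $\bar y_i\ge1-\tau\ge\Delta^{-1/2}$. By (2.3), $\underline v^+\ge\Delta^{1/2}\underline v$. If instead $\underline v>\nu$, then $\underline v^+\ge\delta^2\nu$. So after $O(1+L)$ steps we always have $\underline v\ge\nu_0:=\delta^2\nu$, and (5.2) supplies $\tau_0$.

Let $S=e^Tv$. We have $\langle e,d\rangle=e^Td-\sigma$ and $\langle d,Pd\rangle\le|d|_T^2\le\sigma$, so
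$$S^+=\langle y,Py\rangle\le S+2(\Delta-1)n-\sigma.$$
Once $\tau\ge\tau_0$, Lemma 4.2 gives $\sigma\ge\tau_0\|b\|^2\ge\tau_0(S-2n)$. Hence $S^+\le(1-\tau_0)S+2\Delta n$. Initially $S\le n\exp(L)$, and $S$ grows by a factor of at most $\Delta^2$ in each of the earlier steps. A further $O(1+L)$ steps therefore suffice. □

*Proof of Theorem 5.1.* By (2.4) and (4.1),
$$\sum_kQ_k\le c^{-1}\operatorname{KL}(P_*\|P_0). \tag{5.3}$$
Symmetry of $B$ gives $P^Te-e=-\mathcal D(v)Kb$. So, for $k\ge C_0(1+L)$,
$$\|P^Te-e\|_1^2\le(e^Tv)\|Kb\|^2\le2C_0n\langle b,Kb\rangle\le2C_0nQ/\tau_0. \tag{5.4}$$
This proves (5.1), and shows that every limit point $W$ of $(P_k)$ lies in $\mathcal W$. By (2.4), $H(W)-H(P_*)\le\operatorname{KL}(W\|P_k)$, and the right side tends to zero along a subsequence. Hence $W=P_*$, which proves (a).

Now let $A$ have total support, so that $P_*$ has the same pattern as $A$. By (a) and Lemma 5.2, the entries of $v_k$ and the nonzero entries of $B_k=\mathcal D(v_k)P_k$ stay in a compact subset of $(0,\infty)$. By (2.1), $|z|_T$ is then at least a fixed positive multiple of $\|z\|$ on the orthogonal complement of $\ker T$, uniformly in $k$. That complement contains $b$ and $d$.

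Let $\hat\tau=\min\{\tau,1/2\}$. If $\tau<1/2$ then $d=\hat\tau b$. Otherwise Lemma 4.2(b) applies. In both cases (5.3) gives $d-\hat\tau b\to0$. Also $Kb\to0$ by (5.4). Therefore $y$ and $\bar y$ both equal $e+\hat\tau b+o(1)$. By (2.3), the square root $s$ of any one row sum satisfies
$$s^+=(1-\hat\tau)s+\hat\tau/s+o(1).$$

For large $k$ both weights on the right are at least $\tau_0$. Using the convexity of $1/s$ to bound $1/s^+$, we find that $\psi=\max\{s,1/s\}-1$ satisfies $\psi^+\le(1-\tau_0)\psi+o(1)$. So $\psi\to0$, which means that $v_k\to e$ and $B_k\to P_*$. Finally $b\to0$, so $d\to0$ and the box is eventually inactive. □

A narrow box limits the distance covered in each step. We can keep a wide box and fall back on a narrow one only when necessary.

**COROLLARY 5.3.** *Let $[\delta,\Delta]$ and $c$ be as in Theorem 4.1, and fix any box containing $[\delta,\Delta]$. At each outer iteration compute a step with the wide box, and accept it if (4.1) holds. Otherwise use the point at which the same path first reached the boundary of the narrow box. Then the conclusions of Theorem 5.1 hold, with $C$ depending on both boxes.*

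*Proof.* By Theorem 4.1, a rejected path must have reached the narrow boundary, and the substituted step satisfies (4.1). The proof of Lemma 5.2 applies when each step uses one of two boxes: choose $\nu$ small enough for both, and take the worse constant in each estimate. The proof of Theorem 5.1 uses the width of the box only through (4.1). □

Since $Pd=b-r-d$, the test can be evaluated from (2.5) in $O(n)$ operations, with no further product with $A$.

## 6. The default parameters.

We now show that Theorem 5.1 is false for the default box.

**THEOREM 6.1.** *For infinitely many $n$ there is a nonempty open set of positive symmetric $n\times n$ matrices on which the code BNEWT of [9], run in exact arithmetic with its default arguments, never terminates. The residual $\|e-v\|_2$ exceeds 1 at every outer iterate.*

The defaults are $\delta=0.1$, $\Delta=3$, starting vector $e$ and tolerance $10^{-6}$. Running the code on $A$ from $x$ is equivalent to running it on $\mathcal D(x)A\mathcal D(x)$ from $e$, so we are free to choose the starting vector.

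Let $R_k$ be the residual at the $k$th outer iterate. The code uses forcing terms of Eisenstat–Walker type [5]. As long as the residuals exceed 1, an inner iteration that is not halted by the box stops at the first $j\ge1$ for which
$$\|r^{(j)}\|\le\max\{\eta_kR_k,10^{-6}\},\qquad\eta_0=0.1,\quad\eta_k=\min\{0.1,\ 0.9R_k^2/R_{k-1}^2\}. \tag{6.1}$$

Let $m$ be large, and put $N=256^{2^{m-1}}$ and $\epsilon=1/N$. Let $A$ be $N^{-3}$ times the adjacency matrix of the complete tripartite graph with parts of sizes $N^3$, $N^3$ and $N^2$. The algorithm preserves the vectors that are constant on each part. We write them as triples, so that
$$Ax=(x_2+\epsilon x_3,\ x_1+\epsilon x_3,\ x_1+x_2).$$
We divide all norms, including $R_k$, by $N^{3/2}$. Then $\|z\|^2=v_1z_1^2+v_2z_2^2+\epsilon v_3z_3^2$, and the tolerance in (6.1) becomes $10^{-6}\epsilon^{3/2}$. Put
$$\beta=x_1x_2,\qquad\omega=x_3(x_1+x_2),\qquad s=\frac{x_1-x_2}{x_1+x_2},\qquad\rho=\max\Big\{\frac{x_1}{x_2},\frac{x_2}{x_1}\Big\}.$$
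The row sums are
$$v=\big(\beta+\tfrac12\epsilon\omega(1+s),\ \ \beta+\tfrac12\epsilon\omega(1-s),\ \ \omega\big). \tag{6.2}$$
At the solution $\rho=1$. We will show that the iterates keep returning to the compact set
$$\mathcal T=\{x:\ 0.18\le\beta\le0.22,\ \ 0.6\le\omega\le0.8,\ \ 3.8\le\rho\le4.95\}.$$

In outline, the algorithm first drives $\beta$ and $\omega$ towards 1 and leaves $\rho$ alone. When the forcing term finally makes it resolve the error in $\rho$, it overshoots, exchanges the roles of $x_1$ and $x_2$, and spoils $\beta$ and $\omega$ again.

Below, asymptotic notation refers to $m\to\infty$ and is uniform over starting points in $\mathcal T$. We write $X\asymp Y$ if $X/Y$ lies between positive constants. All the iterates we meet have $\beta,\omega\in[0.1,10]$ and $\rho\in[3,6]$, and we assume these bounds in the preliminary calculations.

On triples,
$$P=\begin{bmatrix}0&1&0\\1&0&0\\(1+s)/2&(1-s)/2&0\end{bmatrix}+O(\epsilon),\qquad\operatorname{tr}P=0,\qquad\det P\asymp\epsilon.$$
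The limiting matrix has simple eigenvalues $1,0,-1$. So $T$ has eigenvalues $2$, $1-\mu$ and $\mu$, with $\mu\asymp\epsilon$, and corresponding orthogonal eigenvectors
$$e,\qquad f=(0,0,1)+O(\epsilon),\qquad g=(1,-1,-s)+O(\epsilon).$$
Write $b=c_1e+c_2f+c_3g$. By (6.2),
$$c_1=\frac1\beta-1+O(\epsilon),\qquad c_2=\frac1\omega-\frac1\beta+O(\epsilon). \tag{6.3}$$

Let $h=T^{-1}b$. Equations (2.2) give $x_1x_3(1+h_1+h_3)=x_2x_3(1+h_2+h_3)=1/2$, and hence $h_1-h_2=-2s/(\omega(1-s^2))$. Therefore
$$h=\frac{c_1}2e+\frac{c_2}{1-\mu}f+\frac{c_3}\mu g,\qquad\frac{c_3}\mu=-\frac s{\omega(1-s^2)}+O(\epsilon). \tag{6.4}$$
The three components of $b$ thus have norms
$$\xi_1\asymp|c_1|,\qquad\xi_2\asymp\epsilon^{1/2}|c_2|,\qquad\xi_3\asymp\epsilon.$$

**LEMMA 6.2.** *Suppose that $\xi_2=o(\xi_1)$ and $\xi_3=o(\xi_2)$. Then $R\asymp\xi_1$, and*
$$\alpha_0=\tfrac12+O(\xi_2^2/\xi_1^2),\qquad\|r^{(1)}\|\sim\xi_2/2,\qquad\|r^{(2)}\|\sim\xi_3,$$
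$$d^{(2)}=(\tfrac12+o(1))c_1e+(1+o(1))c_2f+O(\epsilon)g,\qquad d^{(3)}=h.$$

*Proof.* We have $R\asymp\|b\|\sim\xi_1$, and the estimate for $\alpha_0$ follows from $\alpha_0=\|b\|^2/|b|_T^2$. Use orthonormal eigenvector coordinates in which $b=(\xi_1,\xi_2,\xi_3)$. Both $r^{(1)}$ and $p^{(1)}=r^{(1)}+(\|r^{(1)}\|^2/\|b\|^2)b$ have the form
$$\big(O(\xi_2^2/\xi_1),\ (\tfrac12+o(1))\xi_2,\ (1+o(1))\xi_3\big).$$
Hence $\|r^{(1)}\|\sim\xi_2/2$ and $\alpha_1=1+o(1)$, which gives $d^{(2)}$.

The third coordinate of $r^{(2)}$ is $(1+o(1))\xi_3$. Also $r^{(2)}$ is orthogonal to $b$ and $r^{(1)}$, whose directions tend to the first two coordinate axes. So $\|r^{(2)}\|\sim\xi_3$. The third iterate is exact because the space has dimension three. □

**LEMMA 6.3.** *Let $m$ be sufficiently large, and start from a point of $\mathcal T$ with $\eta=0.1$. The next $m+2$ outer iterations take $1,\dots,1,2,3$ inner steps respectively. They end in the interior of $\mathcal T$, with $\eta=0.1$.*

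*Proof.* Number the iterations from 0, and use subscripts on scalars for their values at the start of each iteration. Put $\kappa=\omega/\beta$ and $z=(\sqrt\beta-1)/(\sqrt\beta+1)$. By (6.3), $c_2=(1-\kappa)/\omega+O(\epsilon)$. By (6.2), a step $d=\tau b$ with $0.4\le\tau\le0.6$ gives, up to errors $O(\epsilon)$,
$$\sqrt{\beta^+}=(1-\tau)\sqrt\beta+\frac\tau{\sqrt\beta},\qquad\kappa^+-1=\frac{(1-\tau)\beta}{\tau+(1-\tau)\beta}(\kappa-1),\qquad\rho^+=\rho. \tag{6.5}$$
For $\tau=1/2$ the first relation says that $z^+=z^2$.

*Iteration 0.* Here $\xi_1\asymp1$ and $\xi_2\asymp\epsilon^{1/2}$, so $r^{(1)}$ satisfies (6.1). There is one inner step, which may be shortened by the upper bound. Its length is
$$\tau=\min\{\tfrac12,\ 2\beta_0/(1-\beta_0)\}+O(\epsilon).$$
Thus $\beta_1=\min\{9\beta_0,(1+\beta_0)^2/(4\beta_0)\}+O(\epsilon)$, and this minimum lies in $[1.62,1.8]$. It follows that $1/9<z_1<1/6$. Since $\kappa_0>2$, we also have $\kappa_1-1\asymp1$. Our choice of $N$ gives
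$$z_1^{2^{m-1}}=\epsilon^\theta,\qquad\theta=\frac{\log(1/z_1)}{\log256}\in(0.32,\,0.397).$$

*Iterations $1,\dots,m-1$.* We claim that, for $1\le k\le m$,
$$z_k\sim z_1^{2^{k-1}},\qquad C^{-1}2^{-k}\le\kappa_k-1\le C(2/3)^k, \tag{6.6}$$
where $C$ is an absolute constant. Suppose that this holds up to some $k<m$. Then $\xi_1\asymp z_k\ge\epsilon^{0.2}$. As $2^m\asymp\log N$, we have $\xi_2=\epsilon^{1/2+o(1)}$ and $\xi_2=O(\epsilon^{1/2})$. So Lemma 6.2 applies.

We have $\eta_k\asymp z_k$, so the threshold in (6.1) is of order $z_k^2\ge\epsilon^{0.4}$. One inner step therefore suffices. It has length $\frac12+O(\epsilon^{0.6})$, and it lies strictly inside the box because $v>e$. By (6.5),
$$z_{k+1}=z_k^2\big(1+O(\epsilon^{0.2})\big),\qquad\kappa_{k+1}-1=\frac{\beta_k}{1+\beta_k}(\kappa_k-1)+O(\epsilon^{0.6}),$$
where $1<\beta_k<2$. The accumulated error in $\log z$ is $O(2^m\epsilon^{0.2})=o(1)$. The accumulated error in $\kappa$ is $O(\epsilon^{0.6})=o(2^{-m})$. This proves (6.6) by induction.

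*Iteration $m$.* Now $|c_1|\asymp\epsilon^\theta$, while $c_2\to0$ and $|c_2|=\epsilon^{o(1)}$. The threshold in (6.1) is of order $\epsilon^{2\theta}$, which is $o(\xi_2)$, and $\xi_3=o(\epsilon^{2\theta})$. By Lemma 6.2 there are exactly two inner steps. Both inner iterates tend to zero, so the box is inactive.

The step $d=d^{(2)}$ has $d_1\sim d_2\sim c_1/2$, $\ d_3\sim c_2$ and $d_1-d_2=O(\epsilon)$. Every entry of $Pd$ is $(\frac12+o(1))c_1$. Since $\|r\|=O(\epsilon)$, we have $r_1,r_2=O(\epsilon)$ and $r_3=O(\epsilon^{1/2})$. So (2.3) and (6.2) give
$$\beta_{m+1}-1\sim\tfrac14c_1^2\asymp\epsilon^{2\theta},\qquad|\omega_{m+1}-1|\sim\tfrac12|c_1c_2|=\epsilon^{\theta+o(1)}.$$
Each step so far has changed $\rho$ by $O(\epsilon)$, so $\rho_{m+1}=\rho_0+o(1)$.

*Iteration $m+1$.* By (6.3), $\xi_1\asymp\epsilon^{2\theta}$ and $\xi_2=\epsilon^{1/2+\theta+o(1)}$. Lemma 6.2 applies because $\theta<0.4$. The threshold in (6.1) is $O(\epsilon^{4\theta}+\epsilon^{3/2})=o(\xi_3)$, so neither $r^{(1)}$ nor $r^{(2)}$ meets it. The first two inner iterates tend to zero, and the third inner step heads for $h$.

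By symmetry we may assume that $s>0$. Then (6.4) gives
$$h=t_*(-1,1,s)+o(1),\qquad t_*=\frac s{1-s^2}=\frac{\rho-\rho^{-1}}4<1.2.$$
Only the lower bound can be reached, and so
$$y=(1-t,\ 1+t,\ 1+st)+o(1),\qquad t=\min\{0.9,t_*\}.$$
Up to errors $o(1)$, the new point has
$$\beta^+=1-t^2,\qquad\omega^+=1-s^2t^2,\qquad\rho^+=\frac{1+t}{(1-t)\rho}.$$

It remains to evaluate these expressions for $3.8\le\rho\le4.95$. In this range $0.884\le t\le0.9$ and $0.583\le s\le0.664$. Hence $\beta^+\in[0.19,0.219]$ and $\omega^+\in[0.64,0.74]$.

We have $t_*=0.9$ at $\rho_c=1.8+\sqrt{4.24}=3.859\ldots$. For $\rho\ge\rho_c$ we get $\rho^+=19/\rho\in[3.83,4.93]$. For $\rho\le\rho_c$,
$$\frac{\mathrm d\log\rho^+}{\mathrm d\log\rho}=\frac{\rho+\rho^{-1}}{2(1-t^2)}-1>0,$$
so $\rho^+$ increases from a value above $4.2$ to $19/\rho_c<4.93$. For large $m$ the new point is therefore in the interior of $\mathcal T$. The residual has increased in this last iteration, so the next forcing term is $0.1$. □

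*Proof of Theorem 6.1.* By Lemma 6.3, an orbit that starts in $\mathcal T$ returns to it forever, and $|s|$ and $\omega$ stay bounded away from zero. By (6.2), the unscaled residual is always at least $N^{3/2}|v_1-v_2|/\sqrt2\asymp N^{1/2}$. This exceeds 2 for large $m$. We must show that the behaviour survives perturbation.

Fix a large $m$, and let $\Phi$ be the map given by $m+2$ outer iterations starting with $\eta=0.1$. Along the orbits of Lemma 6.3, every comparison in (6.1) is strict. The box can act only in the last inner step of iterations $0$ and $m+1$. In each of these just one of the two bounds can be reached, and the unshortened step would also have ended the inner iteration. Hence the numbers of inner steps are locally constant. It follows that $\Phi$ is continuous, jointly in the starting vector and the matrix, near $\mathcal T\times\{A\}$.

Keep the matrix $A$, but let $x$ vary within the parts. Any step has the form $d=q(T)b$, where the polynomial $q$ depends continuously on $x$. The vector $Ax$ and every vector in the range of $P$ are constant on each part. Since $T=I+P$, the number $\lambda=y_i-q(1)/v_i$ is therefore constant on each part too. Now
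$$x_i^+=\lambda x_i+q(1)/(Ax)_i,$$
so the step multiplies differences within a part by $\lambda$.

Consider these factors along the orbits of Lemma 6.3. In iterations $1,\dots,m-1$ we have $\lambda=1-\alpha_0\in(0,\frac12]$. In the other three iterations $\lambda=O(1)$, because $q(1)=O(1)$. For $d^{(1)}$ and $d^{(2)}$ this follows from the proof of Lemma 6.2. For $d^{(3)}$ we have
$$1-q(1)=\Big(1-\frac12\Big)\Big(1-\frac1{1-\mu}\Big)\Big(1-\frac1\mu\Big)=\frac12,$$
and a shortened step is a convex combination of two consecutive iterates. The product of the $m+2$ factors is thus $O(2^{-m})$. By continuity its modulus is below $1/2$ for all starting vectors near $\mathcal T$.

Let $\mathcal U\subset\mathbb R^n$ be the compact set of vectors whose triple of part averages lies in $\mathcal T$ and whose entries are within $\varepsilon_0$ of those averages. For small $\varepsilon_0>0$, we have shown that $\Phi$ maps $\mathcal U$ into its interior, that all intermediate residuals exceed 1, and that the final forcing term is $0.1$. By compactness the same is true for every symmetric nonnegative $A'$ close enough to $A$. Fix $x\in\mathcal U$. The matrices $\mathcal D(x)A'\mathcal D(x)$, with $A'$ positive, symmetric and close to $A$, form the required open set. □

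## 7. Conclusions.

The box in the Knight–Ruiz algorithm was introduced to preserve positivity, but it also bears on convergence. A box of width at most $1/3$, with both bounds enforced, guarantees convergence for every matrix with total support, with no line search and no accuracy requirement on the inner iteration. The default box does not, even for positive matrices. Corollary 5.3 restores the guarantee for the default box at a cost of $O(n)$ operations per inner step.

We do not claim that $1/3$ is the largest safe width. The constant in Theorem 3.1 is sharp for monotonicity, which need not be the threshold for convergence. Our counterexamples are far larger than any practical problem, and we have not determined the smallest order at which the default code can fail.
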